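# WHICH DENSITY FUNCTIONALS CAN BE ESTIMATED CONSISTENTLY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a locally bounded Borel function with $\phi(0)=0$, and let $\theta=\int\phi(f(x))dx$ be estimated from independent observations with density $f$ on $\mathbb R^d$. We show that an estimator which is consistent whenever the integral converges absolutely exists if and only if $\phi$ is continuous and $y+|\phi(y)|$ is within a constant factor of a convex function. Inserting a histogram with suitable cell size then gives such an estimator. We also obtain necessary and sufficient conditions under integrability and moment assumptions on $f$, for smooth $f$, and for Lipschitz $f$. In the last two cases continuity of $\phi$ is replaced by membership of the first Baire class. In particular, no estimator of differential entropy is consistent for all densities with finite entropy.

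*Key words and phrases:* Baire class, convex minorant, density functionals, entropy, histogram, universal consistency.

## 1. Introduction

We observe independent random vectors $X_1,X_2,\dots$ in $\mathbb R^d$ with a common unknown density $f$, and the quantity of interest is

$$\theta(f)=\int\phi(f(x))\,dx. \tag{1.1}$$

Throughout, $\phi:[0,\infty)\to\mathbb R$ is a known Borel function that is bounded on bounded intervals and vanishes at $0$.

For $d=1$, Grübel (1994) proved that a histogram inserted into (1.1) gives a $\sqrt n$-consistent, asymptotically normal estimator for a wide range of cell sizes. He assumed that $\phi$ has a bounded second derivative and that $f$ is bounded and satisfies a weighted Lipschitz condition, and he left open how far his conditions are needed. His discussion separates local from global assumptions, observes that local irregularities of $\phi$ may be undetectable from the data, and names entropy as an important case that is not covered. Much later work concerns optimal rates over smoothness classes; see Birgé and Massart (1995), Laurent (1996) and Han et al. (2020). Here we ask how far the assumptions can be relaxed before even consistency becomes impossible, whatever estimator is used.

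The closest earlier results concern particular estimators of entropy. Györfi and van der Meulen (1987) proved strong consistency of histogram-based estimators. Their result is sometimes quoted with finiteness of the entropy as its only hypothesis, whereas Beirlant et al. (1997) state it with the further condition that the integer part of $X_1$ has finite entropy. Devroye and Györfi (2022) showed that, for densities with finite entropy, the Kozachenko–Leonenko estimator is consistent in mean if and only if $E\log(1+|X_1|)<\infty$. For discrete distributions no tail condition is needed (Antos and Kontoyiannis (2001)). These results leave room for a better estimator that needs no tail condition for densities either.

We show that there is none, as a special case of a description of all estimable integrands. Our models are defined by an integrability condition $\int\Psi(f)<\infty$ and a moment condition $E\tau(X_1)<\infty$, under mild assumptions on $\Psi$ and $\tau$ given below. Section 2 contains three characterizations.

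* For arbitrary or for continuous densities, $\theta$ is estimable exactly if $\phi$ is continuous and satisfies a growth condition involving the greatest *convex* minorant of $\Psi$ (Theorem 2.1).
* For smooth densities the growth condition is the same, but $\phi$ need only be of Baire class 1 (Theorem 2.2).
* For Lipschitz densities, and in particular under Grübel's assumptions on $f$, the convex minorant is replaced by the *lower semicontinuous* minorant (Theorem 2.3).

In each case an estimator based on a histogram succeeds whenever any estimator does. Section 3 gives examples and discusses the cell size.

Several of the ideas used have a history. The link between consistency and limits of continuous functions goes back to Le Cam and Schwartz (1960), who gave an abstract criterion for the existence of consistent estimators. Constructions that defeat an estimator along a subsequence are familiar from Devroye (1983) and Devroye and Lugosi (2002). Donoho (1988) studied the obstruction that undetectable perturbations pose to confidence bounds for density functionals. That rapid oscillation replaces an integrand by its convex minorant is the basis of relaxation in the calculus of variations (Ekeland and Temam (1976)), and our growth conditions resemble those for superposition operators in Krasnosel'skii (1964). To our knowledge the three characterizations and the impossibility result for entropy are new.

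## 2. Main results

We write $|x|$ for the maximum norm, $x_1$ for the first coordinate of $x$, and $\lambda$ for Lebesgue measure. The model is specified by two Borel functions.

* $\Psi:[0,\infty)\to[0,\infty)$ is bounded on bounded intervals, with $\Psi(0)=0$ and $|\phi|\le\Psi$.
* $\tau:\mathbb R^d\to[1,\infty)$ satisfies $\tau(x)\le c_0\tau(x')$ whenever $|x-x'|\le1$, for some constant $c_0$.

Let $\mathcal F$ be the set of densities with

$$\int\bigl(\Psi(f(x))+\tau(x)f(x)\bigr)dx<\infty. \tag{2.1}$$

The choice $\Psi=|\phi|$, $\tau\equiv1$ gives all densities for which (1.1) converges absolutely. Every bounded density with compact support belongs to $\mathcal F$.

An estimator is a sequence of real-valued measurable functions $T_n$ of $X_1,\dots,X_n$. It is *consistent at $f$* if $T_n\to\theta(f)$ in probability when $f$ is the true density. Let $\hat f_{nh}$ be the histogram with cells $h(l+(-\frac12,\frac12]^d)$, $l\in\mathbb Z^d$. For integrable $u$, let $u_h$ be obtained by averaging $u$ over each cell; then $u_h\to u$ in $L^1$ as $h\to0$.

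The greatest convex and the greatest lower semicontinuous minorant of $\Psi$ are

$$\Psi^c(y)=\inf\sum_i w_i\Psi(u_i),\qquad \Psi^l(y)=\lim_{\eta\downarrow0}\ \inf_{|z-y|<\eta}\Psi(z),$$

where the first infimum is over finite convex combinations with $\sum w_iu_i=y$. As $\Psi^c$ is convex, non-negative and zero at $0$, the ratio $\Psi^c(y)/y$ is non-decreasing and $\Psi^c$ is Lipschitz on bounded intervals. Put

$$a_C(x)=\sup_{y\ge0}\{|\phi(y)|-C\Psi^c(y)-C\tau(x)y\},\qquad a'_C(x)=\sup_{0\le y\le1}\{|\phi(y)|-C\Psi^l(y)-C\tau(x)y\}.$$

These functions are non-negative and decrease with $C$. They are monotone functions of $\tau(x)$, hence measurable. Our two growth conditions are

$$\int a_C(x)\,dx<\infty\quad\text{for some }C>0, \tag{2.2}$$

$$\int a'_C(x)\,dx<\infty\quad\text{for some }C>0. \tag{2.3}$$

THEOREM 2.1. *Under the above assumptions the following are equivalent.*

(a) *Some estimator is consistent at every continuous $f\in\mathcal F$.*

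(b) *$\phi$ is continuous and (2.2) holds.*

(c) *There are cell sizes $h_n\to0$, depending only on $\Psi$ and $d$, such that $\int\phi(\hat f_{nh_n})\to\theta(f)$ almost surely for every $f\in\mathcal F$.*

The idea behind the necessity of (2.2) is as follows. A tiny amount of mass, placed at a suitable level, can contribute a large amount to $\theta$, and a consistent estimator must eventually report this. Once it does, we rearrange the mass into a comb that contributes almost nothing and is too fine to be seen at the current sample size. Then we repeat. Two lemmas make this precise.

Fix a $C^\infty$ density $r(x)=\beta(\|x\|_2)$, where $\beta$ is constant on $[0,\frac12]$, has negative derivative on $(\frac12,1)$ and vanishes on $[1,\infty)$. If $g\ge0$ vanishes on $\{|x|\le1\}$ and $\int g\le\frac12$, then

$$\bar g(x):=g(x)+r\bigl((1-\textstyle\int g)^{-1/d}x\bigr)$$

is a density. We use the notation (1.1) also for functions that are not densities. The two summands live on disjoint sets, and the dilations of $r$ are pointwise ordered. Hence

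$$\theta(\bar g)=\theta(g)+(1-\textstyle\int g)\,\theta(r),\qquad \|\bar g-\bar g'\|_1\le2\|g-g'\|_1. \tag{2.4}$$

A *patch* is a continuous $g\ge0$ with compact support in $\{|x|>1\}$ and $\int g<\frac12$.

We write $g^{(m)}\rightharpoonup g$ if these functions are uniformly bounded, have a common compact support, and $\int_Ag^{(m)}\to\int_Ag$ for all Borel sets $A$. For patches this implies $\bar g^{(m)}\rightharpoonup\bar g$. It also implies that, for fixed $n$, the probability of any event determined by $X_1,\dots,X_n$ under $\bar g^{(m)}$ tends to its probability under $\bar g$. This is clear for product sets, and it extends to all Borel sets by approximation in Lebesgue measure, since the densities are uniformly bounded. Our examples come from the elementary fact that $\int u(x)p(mx_1)dx\to\int u\cdot\int_0^1p$ as $m\to\infty$, for integrable $u$ and bounded measurable $p$ of period 1.

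LEMMA 2.1. *Let $(T_n)$ be an estimator, $\mathcal G$ a set of patches and $g_0\in\mathcal G$. Suppose that with each $g\in\mathcal G$ and $\epsilon>0$ there is associated a sequence $g^{(m)}$ in $\mathcal G$ such that $\|g^{(m)}-g\|_1\le\epsilon$ and $g^{(m)}\rightharpoonup g^*$, where $g^*$ is a patch and $(T_n)$ is consistent at $\bar g^*$.*

*Then there are $\epsilon_k\le2^{-k}$, $n_k\uparrow\infty$ and members $g_k$ of the sequences associated with $(g_{k-1},\epsilon_k)$ with the following property. The $g_k$ converge in $L^1$ to some $g_\infty$ and, if $g_k^*$ denotes the limit of the sequence from which $g_k$ is taken,*

$$T_{n_k}-\theta(\bar g_k^*)\to0\quad\text{in probability under }\bar g_\infty .$$

PROOF. Put $\epsilon_1=\frac12$ and $n_0=0$. Given $g_{k-1}$ and $\epsilon_k$, choose $n_k>n_{k-1}$ such that the event $A_k=\{|T_{n_k}-\theta(\bar g_k^*)|\le1/k\}$ has probability greater than $1-1/k$ under $\bar g_k^*$. Take $g_k$ so far out in the associated sequence that the same holds under $\bar g_k$, and put $\epsilon_{k+1}=\epsilon_k/(2n_k)$.

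The $g_k$ converge in $L^1$, and $\|g_\infty-g_k\|_1\le2\epsilon_{k+1}=\epsilon_k/n_k$. By (2.4), the probabilities of $A_k$ under $\bar g_\infty$ and $\bar g_k$ differ by at most $\frac12n_k\|\bar g_\infty-\bar g_k\|_1\le\epsilon_k$. □

LEMMA 2.2. (i) *Suppose that (2.2) fails and that $(T_n)$ is consistent at all compactly supported $C^\infty$ densities. Then there is a $C^\infty$ density $f\in\mathcal F$ under which $|T_n|\to\infty$ in probability along a subsequence.*

(ii) *Suppose that (2.3) fails and that $(T_n)$ is consistent at all compactly supported Lipschitz densities. Then the same conclusion holds for some Lipschitz density $f\in\mathcal F$ with $\nabla f\in L^2$.*

PROOF. Let $0<\epsilon<1$ and $R\ge1$. We construct non-negative functions $b,b_1,b_2,\dots$ with compact support in $\{|x|>R\}$ such that

$$b_m\rightharpoonup b,\qquad|\theta(b)|\ge1/\epsilon,\qquad\int\bigl(\Psi(b_m)+\tau b_m\bigr)\le\epsilon. \tag{2.5}$$

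In case (i) they will be $C^\infty$. In case (ii) they will have Lipschitz constant 1, with $\int\|\nabla b_m\|_2^2\le\epsilon$.

*Choice of levels.* Let $(V,Y)$ be $(\Psi^c,[0,\infty))$ in case (i) and $(\Psi^l,[0,1])$ in case (ii). Put $K=2/\epsilon$ and let $C\ge1$ be arbitrary for the moment. Tile $\mathbb R^d$ with unit cubes $Q$, and let

$$\tau_Q=\sup_Q\tau,\qquad\alpha_Q=\sup_{y\in Y}\{|\phi(y)|-CV(y)-C\tau_Qy\}.$$

Call $Q$ remote if its closure lies in $\{|x|>R\}$. We claim that the sum of $\alpha_Q$ over the remote cubes is infinite.

Otherwise $\alpha_{Q_0}<\infty$ for some $Q_0$. With $C$ replaced by $c_0C\tau_{Q_0}$, the integrand in (2.2), respectively (2.3), is at most $\alpha_Q$ on each cube $Q$, because $c_0\tau\ge\tau_Q$ there. It is also at most $\alpha_{Q_0}$ everywhere, because $\tau\ge1$. Only finitely many cubes are not remote, so the integrand would be integrable, contrary to assumption.

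We can therefore select finitely many distinct remote cubes $Q_j$ and levels $y_j\in Y\setminus\{0\}$ such that, with $\tau_j=\tau_{Q_j}$,

$$|\phi(y_j)|>C\bigl(V(y_j)+\tau_jy_j\bigr), \tag{2.6}$$

and $\sum|\phi(y_j)|>2K$. After discarding some of them, the $\phi(y_j)$ all have the same sign and $\sum|\phi(y_j)|>K$.

*Case* (i). Take any $C\ge2K/\epsilon$ and put $v=K/\sum|\phi(y_j)|<1$. By (2.6),

$$v\sum_j\bigl(\Psi^c(y_j)+\tau_jy_j\bigr)<K/C\le\epsilon/2.$$

By the definition of $\Psi^c$ there are non-negative step functions $p_j$ of period 1 and mean $y_j$ such that

$$v\sum_j\Bigl(\int_0^1\Psi(p_j(u))\,du+\tau_jy_j\Bigr)<\epsilon/2. \tag{2.7}$$

Convolution with a narrow smooth probability density preserves the mean and the bounds of $p_j$, and changes $p_j$ only on a set of small measure. Since $\Psi$ is locally bounded, we may thus assume that the $p_j$ are $C^\infty$.

For $0<\eta<1-v$, let $\chi_j:\mathbb R^d\to[0,1]$ be $C^\infty$, equal to 1 on a cube of volume $v$ and equal to 0 outside a cube of volume $v+\eta$, both concentric with $Q_j$. Put

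$$b(x)=\sum_jy_j\chi_j(x),\qquad b_m(x)=\sum_j\chi_j(x)p_j(mx_1).$$

Then $b_m\rightharpoonup b$. The inner cubes contribute $\pm K$ to $\theta(b)$. By (2.7), their contribution to the last integral in (2.5) is less than $\epsilon/2$ for large $m$. The shells around them contribute $O(\eta)$ to both quantities, uniformly in $m$. Taking $\eta$ small and dropping finitely many $m$ gives (2.5).

*Case* (ii). Let $S=\sup_{[0,1]}\Psi$. Discard further cubes so that $K<\sum|\phi(y_j)|\le K+S$. We take $C$ so large that $\kappa=(K+S)/C$ satisfies $(1+2d+4dS)\kappa\le\epsilon/2$. By (2.6), $\sum(\Psi^l(y_j)+\tau_jy_j)<\kappa$; in particular $y_j<\frac12$.

Choose $y_{jm}\to y_j$ with $\Psi(y_{jm})\to\Psi^l(y_j)$ as $m\to\infty$, and put

$$b(x)=\sum_j\min\{y_j,\operatorname{dist}(x,Q_j^c)\},\qquad b_m(x)=\sum_j\min\{y_{jm},\operatorname{dist}(x,Q_j^c)\}.$$

These functions have Lipschitz constant 1, and $b_m\to b$ uniformly. The $j$th term of $b$ equals $y_j$ on $Q_j$ except on a set of measure at most $2dy_j$, and similarly for $b_m$. Hence $|\theta(b)|\ge K-4dS\kappa\ge1/\epsilon$, and

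$$\limsup_{m\to\infty}\int\bigl(\Psi(b_m)+\tau b_m+\|\nabla b_m\|_2^2\bigr)\le\sum_j\bigl(\Psi^l(y_j)+(2dS+\tau_j+2d)y_j\bigr)\le\epsilon/2 .$$

Dropping finitely many $m$ completes the construction.

*Conclusion.* Apply Lemma 2.1 with $g_0=0$. As $\mathcal G$ take the $C^\infty$ patches in case (i) and the patches with Lipschitz constant 1 in case (ii). Given $(g,\epsilon)$, decrease $\epsilon$ if necessary so that $\int g+\epsilon<\frac12$, and take $R\ge1/\epsilon$ beyond the support of $g$. Put $g^{(m)}=g+b_m$ and $g^*=g+b$. Then $\|g^{(m)}-g\|_1\le\epsilon$ because $\tau\ge1$.

The limit $g_\infty$ is a sum of one function $b_m$ from each stage. Their supports are disjoint and eventually leave every bounded set. So $f=\bar g_\infty$ has the asserted regularity, and it satisfies (2.1) because $\sum\epsilon_k\le1$. Finally $|\theta(g_{k-1})|\le\int\Psi(g_{k-1})\le1$, so that $|\theta(\bar g_k^*)|\ge2^k-1-|\theta(r)|$ by (2.4) and (2.5). Hence $|T_{n_k}|\to\infty$ in probability under $f$. □

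PROOF OF THEOREM 2.1. Clearly (c) implies (a).

Assume (a). Lemma 2.2(i) gives (2.2). Since $\Psi^c(y)\to0$ as $y\to0$, we have $a_C(x)\ge\limsup_{y\downarrow0}|\phi(y)|$ for all $x$. So (2.2) forces $\phi$ to be continuous at 0.

Suppose that $\phi$ is discontinuous at some $t>0$. Then there is a $\delta>0$ such that $|\phi(t')-\phi(t)|\ge\delta$ for points $t'$ arbitrarily close to $t$. Put $S=\sup_{[0,2t]}|\phi|$. Fix an open cube $Q$ with closure in $\{|x|>1\}$ and $\lambda(Q)\le\min\{1,1/(5t)\}$, and let $v=\lambda(Q)/2$. Let $\mathcal G$ consist of the continuous functions $0\le g<2t$ that vanish outside $Q$ and for which the interior $U$ of $\{g=t\}$ has measure greater than $v$. This is a non-empty set of patches.

Given $g\in\mathcal G$ and $\epsilon>0$, make the following choices in turn:

* a number $\eta$ with $0<\eta<\min\{\epsilon,\ \lambda(U)-v,\ \delta v/(4S)\}$;
* a continuous $\chi:\mathbb R^d\to[0,1]$ with compact support in $U$ and $\lambda(U\setminus\{\chi=1\})\le\eta$;
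* a continuous $p\ge0$ of period 1 and mean 1 whose support covers at most a fraction $\eta/2$ of each period;
* a point $t'$ with $|\phi(t')-\phi(t)|\ge\delta$ and $|t'-t|\max p<\min\{\epsilon,t\}$.

Put

$$g^{(m)}(x)=g(x)+(t'-t)\chi(x)p(mx_1),\qquad g^*=g+(t'-t)\chi .$$

For large $m$ the closed set $\{x:mx_1\in\operatorname{supp}p\}$ meets $Q$ in a set of measure at most $\eta$. For such $m$ we have $g^{(m)}\in\mathcal G$, $\|g^{(m)}-g\|_\infty\le\epsilon$, $\|g^{(m)}-g\|_1\le\epsilon$ and $\lambda\{g^{(m)}\ne g\}\le\epsilon$. Moreover $g^{(m)}\rightharpoonup g^*$, $\|g^*-g\|_1\le\epsilon$ and

$$|\theta(g^*)-\theta(g)|\ge\delta v-2S\eta\ge\delta v/2 .$$

Apply Lemma 2.1. The $g_k$ converge uniformly, so $\bar g_\infty$ is continuous with compact support. Also $\lambda\{g_k\ne g_\infty\}\to0$, so $\theta(g_k)\to\theta(g_\infty)$. With (2.4) we obtain $\liminf_k|\theta(\bar g_k^*)-\theta(\bar g_\infty)|\ge\delta v/2$. The estimator is therefore not consistent at $\bar g_\infty$. This contradiction proves (b).

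Now assume (b). Let $\hat p$ and $p$ be the vectors of relative cell frequencies and cell probabilities. The variable $\|\hat p-p\|_{\ell^2}$ has mean at most $n^{-1/2}$ and changes by at most $\sqrt2/n$ if one observation is changed. By the bounded differences inequality (McDiarmid (1989)) it exceeds $n^{-1/2}+u$ with probability at most $e^{-nu^2}$. So for any deterministic cell sizes $h=h_n$, almost surely

$$\|\hat f_{nh}-f_h\|_\infty\le h^{-d}n^{-1/3}\quad\text{for all large }n. \tag{2.8}$$

Let $\Lambda(h)$ be the Lipschitz constant of $\Psi^c$ on $[0,h^{-d}]$. Let $h=h_n\le1$ tend to 0 so slowly that

$$(1+\Lambda(h))\,h^{-d-1}\le n^{1/3}\quad\text{for all large }n, \tag{2.9}$$

and write $\hat f_n=\hat f_{nh_n}$. By (2.8) and (2.9), $\hat f_n\to f$ in $L^1$ on bounded sets, almost surely. Further,

$$\int_{|x|>R}\tau\hat f_n\le\frac{c_0}{n}\sum_{i=1}^n\tau(X_i)1\{|X_i|>R-1\}.$$

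As $\tau$ is locally bounded and $E\tau(X_1)<\infty$, the strong law of large numbers shows that $\tau\hat f_n\to\tau f$ in $L^1$, almost surely.

Where $\hat f_n\le1$ we have $\Psi^c(\hat f_n)\le\Psi^c(1)\hat f_n$. Where $\hat f_n>1$, (2.8), (2.9) and Jensen's inequality give

$$\Psi^c(\hat f_n)\le\Psi^c(f_h)+1\le(\Psi\circ f)_h+\hat f_n.$$

Thus almost surely, for large $n$,

$$\Psi^c(\hat f_n)+\tau\hat f_n\le G_n:=(\Psi\circ f)_{h_n}+(2+\Psi^c(1))\,\tau\hat f_n, \tag{2.10}$$

and $G_n$ converges in $L^1$. With $C$ from (2.2), it follows that $|\phi(\hat f_n)|\le a_C+CG_n$.

Fix a realization for which all this holds. Every subsequence has a further subsequence along which $\hat f_n$ and $G_n$ converge almost everywhere. Since $\phi$ is continuous, the dominated convergence theorem, in the form that allows an $L^1$-convergent sequence of bounds, yields (c). □

COROLLARY 2.1. *An estimator that is consistent at every density with $\int|\phi(f)|<\infty$ exists if and only if $\phi$ is continuous and there are a convex function $W$ and a constant $C$ with*

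$$W(y)\le y+|\phi(y)|\le CW(y)\quad\text{for all }y\ge0.$$

PROOF. Take $\Psi=|\phi|$ and $\tau\equiv1$. Then $a_C$ is constant, so (2.2) says that $|\phi(y)|\le C(\Psi^c(y)+y)$ for some $C$. If this holds, take $W(y)=y+\Psi^c(y)$. Conversely, given $W$, the function $W(y)-y$ is a convex minorant of $\Psi$, and so $W(y)\le y+\Psi^c(y)$. □

COROLLARY 2.2. *Let $H(f)=-\int f\log f$, and let $\tau$ be as above. An estimator of $H$ that is consistent at all densities with $\int f|\log f|<\infty$ and $E\tau(X_1)<\infty$ exists if and only if*

$$\int e^{-C\tau(x)}dx<\infty\quad\text{for some }C>0. \tag{2.11}$$

*Suppose that (2.11) fails, as it does for $\tau\equiv1$, and let $(T_n)$ be consistent for $H$ at all compactly supported $C^\infty$ densities. Then there is a $C^\infty$ density $f$ with*

$$\lim_{|x|\to\infty}f(x)=0,\qquad\lambda\{f>0\}<\infty,\qquad E\tau(X_1)<\infty,$$

*under which $T_n\to+\infty$ in probability along a subsequence.*

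PROOF. Let $\phi(y)=y\log y$. For $\Psi=|\phi|$ we have $\Psi^c=\max\{\phi,0\}$, and $a_C=e^{-1-C\tau}$ for $C\ge1$. Theorem 2.1 gives the first statement.

For the second take $\Psi(y)=1+y^2$ for $y>0$. Then $\max\{\phi,0\}\le\Psi^c$, and $\Psi^c(y)\le2y$ on $[0,1]$. Hence $a_C\ge e^{-1-2C-C\tau}$, and (2.2) fails. We apply the proof of Lemma 2.2(i) to $-T_n$, with a particular choice of the $p_j$.

Inequality (2.6) forces first $y_j<1$ and then $y_j<e^{-C}$. For large $C$ we can therefore choose $C^\infty$ functions $0\le p_j\le\epsilon$ of period 1 and mean $y_j$ that are positive on at most a fraction $2y_j/\epsilon$ of each period. The left side of (2.7) is then at most $(1+4/\epsilon)K/C$, so (2.7) holds if $C$ is large enough.

Now $b_m\le\epsilon$, so the resulting $f$ vanishes at infinity. Also $\theta(b)\le-1/\epsilon$, which determines the sign of the limit. Finally, $\int\Psi(f)<\infty$ implies $\lambda\{f>0\}<\infty$. □

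The density in Corollary 2.2 is uniformly continuous, and all moments of $\log f(X_1)$ are finite. If $\tau$ is a non-decreasing function of $|x|$, then $|x|^de^{-C\tau(x)}\le\int e^{-C\tau}$. Hence (2.11) is equivalent to $\liminf_{|x|\to\infty}\tau(x)/\log|x|>0$. Among such moment conditions, the logarithmic one of Devroye and Györfi (2022) thus cannot be weakened by any choice of estimator. Its sufficiency is of course already contained in their result.

We turn to smoother densities. A function is of *Baire class 1* if it is a pointwise limit of continuous functions.

LEMMA 2.3. (i) *If some estimator is consistent at all compactly supported $C^\infty$ densities, then $\phi$ is of Baire class 1.*

(ii) *Let $\phi$ be of Baire class 1 and $|\phi|\le D$, where $D$ is finite and lower semicontinuous. Then there are Lipschitz functions $\phi_k$, vanishing on $[0,1/k]$, such that $|\phi_k|\le D$ and $\phi_k\to\phi$ pointwise.*

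PROOF. (i) For $t>0$ consider the densities $f_t(x)=(t/r_0)\,r((t/r_0)^{1/d}x)$, where $r_0=r(0)$. They depend continuously on $t$ in $L^1$. Hence

$$\theta(f_t)=\lim_{n\to\infty}\tan\bigl(E_{f_t}\arctan T_n\bigr)$$

is a pointwise limit of continuous functions of $t$.

Since $\beta'<0$ on $(\frac12,1)$, the image under $r/r_0$ of Lebesgue measure on $\{0<r<r_0\}$ has an integrable density $q$. Therefore

$$\frac t{r_0}\,\theta(f_t)=\lambda\{r=r_0\}\,\phi(t)+\int_0^\infty\phi(y)\,t^{-1}q(y/t)\,dy .$$

The last term is continuous in $t$, because dilations act continuously on $L^1$, $q$ vanishes outside $[0,1]$ and $\phi$ is locally bounded. As $\lambda\{r=r_0\}>0$, $\phi$ is of Baire class 1 on $(0,\infty)$. Cutting off the $k$th approximating function on $[0,1/k]$ extends this to $[0,\infty)$.

(ii) Continuous functions can be approximated uniformly on $[0,k]$ by Lipschitz functions, so there are Lipschitz $u_k$ with $u_k\to\phi$ pointwise. The functions

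$$D_k(y)=\min\Bigl\{\inf_{z\ge0}\bigl(D(z)+k|y-z|\bigr),\ k\max\{ky-1,0\}\Bigr\}$$

are Lipschitz, vanish on $[0,1/k]$ and satisfy $0\le D_k\le D$. By lower semicontinuity, $D_k\to D$ on $(0,\infty)$. Put $\phi_k=\max\{-D_k,\min\{u_k,D_k\}\}$. □

In the next two theorems a *modified histogram estimator* is one of the form $\int\phi_{k_n}(\hat f_{nh_n})$, with deterministic cell sizes $h_n$ and deterministic Lipschitz functions $\phi_{k_n}$. The Hölder exponents and constants that appear need not be known.

THEOREM 2.2. *Under the above assumptions the following are equivalent.*

(a) *Some estimator is consistent at every $C^\infty$ density $f\in\mathcal F$.*

(b) *$\phi$ is of Baire class 1 and (2.2) holds.*

(c) *Some modified histogram estimator converges almost surely to $\theta(f)$ for every locally Hölder continuous $f\in\mathcal F$.*

PROOF. Clearly (c) implies (a), and (a) implies (b) by Lemmas 2.2(i) and 2.3(i).

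Assume (b) and take $C$ from (2.2). The function $\omega(y)=\inf_x\{a_C(x)+C\tau(x)y\}$ is finite, concave and non-decreasing, hence lower semicontinuous on $[0,\infty)$. By the definition of $a_C$ we have $|\phi|\le D:=C\Psi^c+\omega$. Take $\phi_k$ from Lemma 2.3(ii), with Lipschitz constants $\ell_k$, and take $h_n$ as in (2.9). Let $k_n\to\infty$ so slowly that $\ell_{k_n}\le\log(1/h_n)$ for large $n$.

By (2.8) and (2.9), almost surely, for every $x$ there is an $s>0$ with $|\hat f_n(x)-f(x)|=O(h_n^s)$. Hence $\phi_{k_n}(\hat f_n(x))-\phi_{k_n}(f(x))\to0$, and so $\phi_{k_n}(\hat f_n)\to\phi(f)$ pointwise. By (2.10),

$$|\phi_{k_n}(\hat f_n)|\le D(\hat f_n)\le a_C+CG_n$$

for large $n$. Dominated convergence gives (c), as before. □

Our last theorem treats a global smoothness assumption. For $d=1$, Grübel's condition is $|f(x+y)-f(x)|\le|y|g(x)$ for all $x$ and all small $y$, with $g$ bounded and square integrable. It holds exactly if $f$ is Lipschitz with $f'\in L^2$. Indeed, it implies $|f'|\le g$ almost everywhere, and conversely one may take for $g$ twice the Hardy–Littlewood maximal function of $f'$. So (a) below refers to precisely his class of densities, intersected with $\mathcal F$.

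THEOREM 2.3. *Under the above assumptions the following are equivalent.*

(a) *Some estimator is consistent at every Lipschitz $f\in\mathcal F$ with $\nabla f\in L^2$.*

(b) *$\phi$ is of Baire class 1 and (2.3) holds.*

(c) *Some modified histogram estimator converges almost surely to $\theta(f)$ for every $f\in\mathcal F$ that is uniformly Hölder continuous on $\mathbb R^d$.*

PROOF. Again (c) implies (a), and (a) implies (b) by Lemmas 2.2(ii) and 2.3(i).

Assume (b) and take $C$ from (2.3). Let $B\ge0$ be a continuous function that vanishes on $[0,\frac12]$ and dominates $|\phi|$ on $[1,\infty)$. Put

$$D(y)=C\Psi^l(y)+\inf_x\{a'_C(x)+C\tau(x)y\}+B(y).$$

Then $D$ is finite and lower semicontinuous, and $|\phi|\le D$. Take $\phi_k$ from Lemma 2.3(ii), with Lipschitz constants $\ell_k$.

Let $f\in\mathcal F$ be uniformly Hölder continuous with exponent $s\in(0,1]$. Such a density is bounded, and $\lambda\{f>\frac12\}\le2$, so $\int B(f)<\infty$. Together with (2.1) and (2.3) this gives $\int D(f)<\infty$. Hence $\int\phi_k(f)\to\theta(f)$ by dominated convergence.

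Take $h_n=n^{-1/(3d+3)}$. By (2.8), $\|\hat f_{nh_n}-f\|_\infty=O(h_n^s)$ almost surely. The set on which $f$ or $\hat f_{nh_n}$ exceeds $1/k$ has measure at most $2k$, so

$$\Bigl|\int\phi_k(\hat f_{nh_n})-\int\phi_k(f)\Bigr|\le2k\ell_k\|\hat f_{nh_n}-f\|_\infty .$$

It remains to let $k_n\to\infty$ so slowly that $k_n\ell_{k_n}\le\log n$ for large $n$. □

## 3. Discussion

The theorems make Grübel's distinction between local and global assumptions exact, as far as consistency is concerned. In the following examples $\Psi=|\phi|$ and $\tau\equiv1$ unless stated otherwise.

Local smoothness of $f$ decides which irregularities of $\phi$ can be seen. For $t>0$, the volume of the level set $\{f\ge t\}$ cannot be estimated consistently over all continuous densities. It can be over all locally Hölder densities, including those with a plateau at height $t$. The probability that $f(X_1)$ is rational corresponds to $\phi(y)=y1_{\mathbb Q}(y)$, which is not of Baire class 1. It cannot be estimated even over the compactly supported $C^\infty$ densities.

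Local smoothness does nothing, however, for the growth condition; only a global bound helps. Condition (2.3) is automatic if $\Psi$ is lower semicontinuous or if $\phi(y)=O(y)$ at 0. So entropy is estimable over all Lipschitz densities with $\int f|\log f|<\infty$, although it is not over the uniformly continuous $C^\infty$ ones. Condition (2.3) is not empty either: it fails if $\phi(y)=\sqrt y$ at the points $y=1/k$ and $\phi=0$ elsewhere.

For $\phi(y)=y^\alpha$, Corollary 2.1 gives estimability exactly if $\alpha\ge1$. For $0<\alpha<1$ we have $\Psi^c=0$, and $a_C$ is a multiple of $\tau^{-\alpha/(1-\alpha)}$. A finite moment of order $q$ therefore restores estimability if and only if $q>d(1-\alpha)/\alpha$. This exponent is known as a sufficient condition for nearest neighbour statistics (Penrose and Yukich (2011)).

Trouble can also arise within Grübel's class of integrands. The function $\phi(y)=y^2\sin(\log y)$ has a bounded second derivative on $(0,\infty)$. Its zeros are unbounded, so $\Psi^c=0$ and $a_C\equiv\infty$ for every $\tau$. No moment condition of the form considered here makes this functional estimable wherever it exists. The assumption $\int f^2<\infty$ does, as is seen on taking $\Psi(y)=y^2$.

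Grübel also suggested that the admissible cell sizes may depend on the growth of $\phi$. For consistency the situation is as follows. Suppose that Theorem 2.1(b) holds and that $\Psi^c(2y)\le c(\Psi^c(y)+y)$ for some $c$ and all $y$. Then any $h_n\to0$ with $nh_n^d/\log n\to\infty$ may be used in (c). To see this, apply Markov's inequality to $2^\xi-1$, where $\xi$ is a cell count with mean $\mu$. It gives $P(\xi\ge2\mu+m)\le2\mu2^{-m}$ for $m\ge1$. Taking $m=nh_n^d$ and summing over the cells shows that almost surely $\hat f_n\le2f_{h_n}+1$ for large $n$. Then

$$\Psi^c(\hat f_n)\le\Psi^c(4f_{h_n})+\Psi^c(2)\hat f_n\le c'\bigl((\Psi\circ f)_{h_n}+f_{h_n}+\hat f_n\bigr),$$

which replaces (2.10). The rest of the proof is unchanged, since $\hat f_n\to f$ in $L^1$ almost surely whenever $h_n\to0$ and $nh_n^d\to\infty$ (Devroye and Györfi (1985), Chapter 3).

On the other hand, no sequence $h_n\to0$ with $nh_n^d\to\infty$ serves all convex $\phi$. Start with $\phi(y)=y$ on $[0,1]$. Having defined $\phi$ on $[0,k]$, choose $n_k>n_{k-1}$ with $h_{n_k}^d\phi(k)\le2^{-k-1}$, and a cell $I_k$ of size $h_{n_k}$ disjoint from the earlier ones. Continue $\phi$ linearly on $[k,k+1]$, with a slope that exceeds $kn_k$ and all earlier slopes. Let $f=k$ on $I_k$, and place the remaining mass elsewhere at height 1. Then $\theta(f)<\infty$. With probability tending to $\frac12$, the count in $I_k$ at sample size $n_k$ exceeds its mean by at least one, and the histogram estimate is then at least $k$.

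All our statements concern consistency at each fixed density; they give neither rates nor uniformity over $\mathcal F$. We have also not treated integrands that are unbounded on a bounded interval, or functionals that involve the distribution function or derivatives of $f$.
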